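\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\smop}{\mathcal{U}}
\newcommand{\affset}{\mathcal{S}}
\newcommand{\comp}{\mathfrak{S}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\op}{\mathrm{op}}

\title[One-step slice matching]{A short proof of the approximation properties of slice-matching operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

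\begin{document}

\begin{abstract}
Slice matching moves a source measure toward a target by solving one-dimensional transport problems along an orthonormal basis. Li and Moosm\"uller showed that a single step recovers shifts, scalings and coordinatewise increasing maps in a stable way, and they determined which affine effects the step encodes. We give short, self-contained proofs of their two main theorems. Both recovery estimates come from one inequality: up to a factor of two, the slice-matching map is a best coordinatewise increasing approximation of every transport map. Stability in the basis then follows by rotating the map to be recovered. The registration formula comes from expanding a square under an arbitrary coupling. The proofs use neither Brenier's theorem nor differentiation, and they need weaker hypotheses than the original ones.
\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
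\tableofcontents

\section{Introduction}

Optimal transport maps are expensive to compute in high dimensions, whereas on the line they are found by sorting. The slice-matching scheme of Piti\'e, Kokaram and Dahyot \cite{PKD} takes advantage of this. It chooses an orthonormal basis, matches the marginals of the source to those of the target in that basis, and repeats with a new basis. Convergence of the scheme and its variants is studied in \cite{PKD,Bonnotte,LM23}, and rates for Gaussian measures were recently obtained in \cite{TBN}.

Li and Moosm\"uller \cite{LM} asked how much a single step achieves. Their answer consists of a recovery theorem and a theorem on affine effects. The aim of this paper is to simplify the proofs of both. We know of no proof other than the original one, which is therefore our point of comparison. Statement numbers in \cite{LM} refer to the arXiv version of October 2023.

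\subsection{The one-step map}

Let $\sigma$ and $\mu$ be probability measures on $\R^n$ with finite second moments, with $\sigma$ absolutely continuous. For a unit vector $\theta$, the \emph{slice} $\sigma^\theta$ is the image of $\sigma$ under $x\mapsto x\cdot\theta$. Given $P=[\theta_1,\dots,\theta_n]\in O(n)$, the slice-matching map and the slice-matching operator are
\[
T_{\sigma,\mu;P}(x)=\sum_{i=1}^n T_{\sigma^{\theta_i}}^{\mu^{\theta_i}}(x\cdot\theta_i)\,\theta_i,
\qquad
\smop(\sigma,\mu,P)=(T_{\sigma,\mu;P})_\sharp\sigma ,
\]
where $T_{\sigma^\theta}^{\mu^\theta}$ is the increasing map that pushes $\sigma^\theta$ to $\mu^\theta$. Here and below, ``increasing'' means nondecreasing. These definitions make sense as soon as the \emph{$P$-slices} $\sigma^{\theta_1},\dots,\sigma^{\theta_n}$ have no atoms. We abbreviate
\[
T_P=T_{\sigma,\mu;P},\qquad \nu_P=\smop(\sigma,\mu,P).
\]
The map $T_P$ belongs to the class of \emph{$P$-compatible maps} \cite{KKCM},
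\[
\comp(P)=\Big\{x\mapsto\sum_{i=1}^n f_i(x\cdot\theta_i)\,\theta_i:\ f_1,\dots,f_n\text{ increasing}\Big\}.
\]
Every class $\comp(P)$ contains $\affset=\{x\mapsto ax+b: a>0,\ b\in\R^n\}$.

\subsection{Main results and contributions}

We write $\|\cdot\|_\sigma$ for the $L^2(\sigma)$-norm and identify maps that agree $\sigma$-a.e. The mean and second moment of a measure $\eta$ are $E(\eta)$ and $M_2(\eta)$, and $s_\eta=(M_2(\eta)-\|E(\eta)\|^2)^{1/2}$. The Wasserstein and sliced Wasserstein distances are $W_2$ and $SW_2$.

\begin{theorem}[Recovery and stability; cf.\ {\cite[Theorem 1.1]{LM}}]\label{thm:recovery}
Let $\mu=T_\sharp\sigma$ and $P,Q\in O(n)$.
\begin{enumerate}
\item If $S\in\affset$ and $\|T-S\|_\sigma\le\varepsilon$, then $\|T-T_P\|_\sigma\le2\varepsilon$. In particular, $T_P=T$ when $T\in\affset$.
\item If $T\in\comp(P)$, then $T_P=T$. If $T$ is also $L$-Lipschitz on $\R^n$, then
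\[
\|T-T_Q\|_\sigma\le 2(Ls_\sigma+s_\mu)\,\|P-Q\|_{\op}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Affine effects; cf.\ {\cite[Theorem 1.2]{LM}}]\label{thm:affine}
Let $P\in O(n)$ and $F\in\comp(P)$.
\begin{enumerate}
\item $\smop(F_\sharp\sigma,\mu,P)=\nu_P$ whenever the left side is defined.
\item $\smop(\sigma,F_\sharp\mu,P)=F_\sharp\nu_P$.
\item $E(\nu_P)=E(\mu)$ and $M_2(\nu_P)=M_2(\mu)$.
\item Suppose that $\mu$ is not a point mass. For $\eta\in\{\mu,\nu_P\}$, the function $S\mapsto W_2(S_\sharp\sigma,\eta)$ has a unique minimizer $S_\eta$ in $\affset$, and
\[
\|S_\mu-S_{\nu_P}\|_\sigma=\frac{W_2^2(\sigma,\mu)-\sum_{i=1}^nW_2^2(\sigma^{\theta_i},\mu^{\theta_i})}{2s_\sigma}.
\]
If $\bP$ is Haar distributed on $O(n)$, then
\[
\EE\|S_\mu-S_{\nu_{\bP}}\|_\sigma=\frac{W_2^2(\sigma,\mu)-nSW_2^2(\sigma,\mu)}{2s_\sigma}\ge0 .
\]
\end{enumerate}
\end{theorem}

The two theorems are stated informally in \cite{LM} and take their hypotheses from later propositions. Our hypotheses are weaker. For Theorem~\ref{thm:recovery}(2), \cite[Proposition 4.8]{LM} assumes that $T_{\sigma^\theta}^{\mu^\theta}$ is $L$-Lipschitz for every unit vector $\theta$. We need this only for the columns of $P$, and we obtain the operator norm in place of the larger Frobenius norm. Some regularity is necessary (Example~\ref{ex:jump}); the constants are compared in Remark~\ref{rem:constant}. For Theorem~\ref{thm:affine}(4), \cite[Proposition 5.3]{LM} imposes two conditions on a Brenier potential. We exclude only point masses, for which no minimizer exists.

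The proof is simplified in three places.
\begin{enumerate}
\item[(a)] \emph{Stability in the basis needs no separate argument.} In \cite[Propositions A.3 and 4.8]{LM} it is proved by comparing one-dimensional maps in different directions, through auxiliary transports between different slices, and then assembling the bounds. We observe that the triangle inequality used there for $S\in\affset$ applies to every $S\in\comp(Q)$, and we take for $S$ a rotated copy of $T$.
\item[(b)] \emph{Registration needs no optimal map.} The argument of \cite[Appendices B and C]{LM} uses Brenier's theorem, computes critical points and a Hessian, and studies the convex potential to show that the optimal scale is positive. We expand one square, and obtain positivity from an explicit coupling.
\item[(c)] \emph{The basic identity is proved first.} Identity \eqref{eq:key} below is \cite[Corollary 4.6]{LM}, where it is deduced from invariance and from results of \cite{LM23,KKCM}. We read it off coordinate by coordinate. Invariance, equivariance and exact recovery are then the case in which both sides vanish.
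\end{enumerate}

\subsection{Organization of the paper}

Section~\ref{sec:prelim} proves the one fact about optimal couplings that we need. Section~\ref{sec:compat} derives the basic identity and the matching of moments. Section~\ref{sec:recovery} treats invariance, equivariance and recovery, and Section~\ref{sec:registration} treats registration. Section~\ref{sec:conclusion} concludes. The examples in Appendix~\ref{app:examples} are not used in the proofs.

\section{Preliminaries}\label{sec:prelim}

For probability measures $\alpha,\beta$ on $\R^n$, let $\Gamma(\alpha,\beta)$ be the set of their couplings, and put
\begin{gather*}
W_2^2(\alpha,\beta)=\inf_{\pi\in\Gamma(\alpha,\beta)}\int\|x-y\|^2\,d\pi(x,y),\\
d_P^2(\alpha,\beta)=\sum_{i=1}^nW_2^2(\alpha^{\theta_i},\beta^{\theta_i}).
\end{gather*}
We allow the value $+\infty$. The quantity $SW_2^2(\alpha,\beta)$ is the average of $W_2^2(\alpha^\theta,\beta^\theta)$ over the unit sphere. Each column of a Haar matrix $\bP$ is uniform on the sphere, so
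\begin{equation}\label{eq:haar}
\EE\,d_{\bP}^2(\alpha,\beta)=nSW_2^2(\alpha,\beta).
\end{equation}
For any maps $F,G$, the coupling $(F,G)_\sharp\alpha$ shows that
\begin{equation}\label{eq:coupling}
W_2(F_\sharp\alpha,G_\sharp\alpha)\le\|F-G\|_\alpha .
\end{equation}

On the line, if $\alpha$ has no atoms, its distribution function pushes it to the uniform law on $(0,1)$. Composing with the quantile function of $\beta$ gives the increasing map $T_\alpha^\beta$, which pushes $\alpha$ to $\beta$. This map is finite on an interval of full $\alpha$-measure. Accordingly, increasing functions need only be defined on an interval of full measure, except when they are assumed Lipschitz on $\R$.

The following lemma is classical, and so is its proof by the Hoeffding--Fr\'echet bounds; see, e.g., \cite{CSS}.

\begin{lemma}[Increasing couplings are optimal]\label{lem:line}
Let $Z$ be a real random variable and let $f,g$ be increasing. The pair $(f(Z),g(Z))$ minimizes $\EE(A-B)^2$ among all pairs $(A,B)$ with the same marginal laws.
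\end{lemma}

\begin{proof}
The triangle $\{(s,t):A\le s<t<B\}$ has area $(B-A)_+^2/2$. By Tonelli's theorem,
\[
\EE(B-A)_+^2=2\iint_{s<t}\PP(A\le s,\ B>t)\,ds\,dt .
\]
The integrand is at least $(\PP(A\le s)-\PP(B\le t))_+$, which depends only on the marginals. Equality holds for $(f(Z),g(Z))$, because one of the events $\{f(Z)\le s\}$ and $\{g(Z)\le t\}$ contains the other. Exchange the roles of $A$ and $B$ and add.
\end{proof}

\section{Compatible maps and moments}\label{sec:compat}

If $F\in\comp(P)$ has coordinate functions $f_i$, then
\begin{equation}\label{eq:slices}
(F_\sharp\alpha)^{\theta_i}=(f_i)_\sharp\alpha^{\theta_i}.
\end{equation}
In particular, $\nu_P$ and $\mu$ have the same $P$-slices. As in \cite[Proposition 3.6]{LM}, this determines their means and second moments.

\begin{proof}[Proof of Theorem~\ref{thm:affine}(3)]
Both $E(\eta)=\sum_iE(\eta^{\theta_i})\theta_i$ and $M_2(\eta)=\sum_iM_2(\eta^{\theta_i})$ depend only on the $P$-slices of $\eta$.
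\end{proof}

The next inequality and its equality case go back to Cuesta-Albertos, Matr\'an-Bea and Tuero-D\'iaz \cite{CMT}; see also \cite{Nguyen}.

\begin{lemma}\label{lem:frame}
We have $d_P\le W_2$. For $F,G\in\comp(P)$,
\[
d_P(F_\sharp\sigma,G_\sharp\sigma)=W_2(F_\sharp\sigma,G_\sharp\sigma)=\|F-G\|_\sigma .
\]
\end{lemma}

\begin{proof}
A coupling of two measures projects to a coupling of each pair of slices, and $\|x-y\|^2=\sum_i|x\cdot\theta_i-y\cdot\theta_i|^2$. Hence $d_P\le W_2$. If $X$ has law $\sigma$, Lemma~\ref{lem:line} and \eqref{eq:slices} give
\[
\|F-G\|_\sigma^2=\sum_{i=1}^n\EE|f_i(X\cdot\theta_i)-g_i(X\cdot\theta_i)|^2=d_P^2(F_\sharp\sigma,G_\sharp\sigma).
\]
By the first assertion and \eqref{eq:coupling}, $W_2^2(F_\sharp\sigma,G_\sharp\sigma)$ lies between the two ends.
\end{proof}

Take $G=T_P$. Since $\nu_P$ has the $P$-slices of $\mu$, we obtain
\begin{equation}\label{eq:key}
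\|S-T_P\|_\sigma=W_2(S_\sharp\sigma,\nu_P)=d_P(S_\sharp\sigma,\mu),\qquad S\in\comp(P).
\end{equation}
No moment assumption on the target was used to derive this identity.

\section{Invariance, recovery, and stability}\label{sec:recovery}

\subsection{Invariance and equivariance}

By \eqref{eq:key}, the map $T_P$ is the only $P$-compatible map that pushes $\sigma$ to a measure with the $P$-slices of $\mu$.

\begin{proof}[Proof of Theorem~\ref{thm:affine}(1) and (2)]
Compositions of $P$-compatible maps are $P$-compatible. The map $T_{F_\sharp\sigma,\mu;P}\circ F$ pushes $\sigma$ to a measure with the $P$-slices of $\mu$, so it equals $T_P$. By \eqref{eq:slices}, the map $F\circ T_P$ pushes $\sigma$ to a measure with the $P$-slices of $F_\sharp\mu$, so it equals $T_{\sigma,F_\sharp\mu;P}$. Now take the images of $\sigma$ under these maps.
\end{proof}

\subsection{Recovery from near-best approximation}

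The argument for the next proposition is the one given for $S\in\affset$ in \cite[Proposition 4.10 and Remark 4.12]{LM}. Its first step is a form of the principle that increasing rearrangement can only improve an approximation of an increasing function \cite{CFG}.

\begin{proposition}[Near-best approximation]\label{prop:nearbest}
If $\mu=T_\sharp\sigma$ and $Q\in O(n)$, then
\[
\|T-T_Q\|_\sigma\le2\|T-S\|_\sigma\qquad\text{for every }S\in\comp(Q).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:key}, the bound $d_Q\le W_2$, and \eqref{eq:coupling},
\[
\|S-T_Q\|_\sigma=d_Q(S_\sharp\sigma,T_\sharp\sigma)\le\|S-T\|_\sigma .
\]
Apply the triangle inequality in $L^2(\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Part (1) follows from Proposition~\ref{prop:nearbest} because $\affset\subset\comp(P)$. If $T\in\comp(P)$, the choice $Q=P$, $S=T$ gives $T_P=T$.

Suppose that $T$ is also $L$-Lipschitz. Translating $\sigma$ by $u$ and $\mu$ by $v$ replaces $T$ by $T(\cdot-u)+v$, and likewise for $T_Q$. We may therefore assume that both means vanish. Put $R=QP^t$ and $\delta=\|P-Q\|_{\op}=\|I-R\|_{\op}$. Since $R$ sends the columns of $P$ to those of $Q$, the map
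\[
S(x)=R\,T(R^tx)
\]
lies in $\comp(Q)$, with the same coordinate functions as $T$. Pointwise, $\|T(x)-RT(x)\|\le\delta\|T(x)\|$ and $\|RT(x)-S(x)\|\le L\delta\|x\|$. Thus
\begin{equation}\label{eq:rotate}
\|T-RT\|_\sigma\le\delta s_\mu,\qquad \|RT-S\|_\sigma\le L\delta s_\sigma .
\end{equation}
Proposition~\ref{prop:nearbest} gives $\|T-T_Q\|_\sigma\le2(Ls_\sigma+s_\mu)\delta$.
\end{proof}

\subsection{Arbitrary targets}

The recovery theorem is deduced in \cite{LM} from two estimates for general targets, Propositions 4.10 and 4.8 of that paper. We did not need them, but they follow with little extra work.

\begin{proposition}\label{prop:general}
For every $S\in\affset$ we have $W_2(\nu_P,\mu)\le2W_2(S_\sharp\sigma,\mu)$. If the $n$ maps $T_{\sigma^{\theta_i}}^{\mu^{\theta_i}}$ are $L$-Lipschitz on $\R$, then for every $Q\in O(n)$,
\[
W_2(\nu_P,\nu_Q)\le\|T_P-T_Q\|_\sigma\le2(Ls_\sigma+s_\mu)\|P-Q\|_{\op}.
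\]
\end{proposition}

\begin{proof}
We use the triangle inequality for $W_2$, which implies the one for $d_Q$. The first claim follows from $W_2(S_\sharp\sigma,\nu_P)=d_P(S_\sharp\sigma,\mu)\le W_2(S_\sharp\sigma,\mu)$.

For the second, center the measures, define $R$ and $\delta$ as above, and let $S(x)=R\,T_P(R^tx)$. The bounds \eqref{eq:rotate} hold with $T_P$ in place of $T$, because $T_P$ is $L$-Lipschitz and $\|T_P\|_\sigma=s_\mu$. The measures $R_\sharp\mu$ and $(RT_P)_\sharp\sigma$ have the same $Q$-slices, namely the $P$-slices of $\mu$. Hence
\begin{align*}
\|T_Q-S\|_\sigma=d_Q(\mu,S_\sharp\sigma)
&\le d_Q(\mu,R_\sharp\mu)+d_Q\big((RT_P)_\sharp\sigma,S_\sharp\sigma\big)\\
&\le\delta s_\mu+L\delta s_\sigma .
\end{align*}
Add the two bounds in \eqref{eq:rotate} to estimate $\|T_P-T_Q\|_\sigma$, and apply \eqref{eq:coupling}.
\end{proof}

\begin{remark}\label{rem:constant}
Under this Lipschitz hypothesis,
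\[
s_\mu=s_{\nu_P}\le\|T_P-T_P(E(\sigma))\|_\sigma\le Ls_\sigma .
\]
Consequently,
\[
2(Ls_\sigma+s_\mu)\le3Ls_\sigma+s_\mu\le(3L+1)\max\{M_2(\sigma),M_2(\mu)\}^{1/2}.
\]
This gives \cite[Proposition 4.8]{LM}, with two corrections. The square root is omitted there, and the inequality $W_2(\nu_P,\nu_Q)\le\|T_P-T_Q\|_\sigma$ is written as an equality. Example~\ref{ex:gauss} shows that both corrections are needed. Neither affects the main theorems.
\end{remark}

\section{Registration by shifts and scalings}\label{sec:registration}

\begin{proof}[Proof of Theorem~\ref{thm:affine}(4)]
Let $m=E(\sigma)$, and note that $s_\sigma>0$. Write the elements of $\affset$ as $S(x)=a(x-m)+b$ with $a>0$. For $\eta$ with finite second moment, put
\[
c(\eta)=\sup_{\pi\in\Gamma(\sigma,\eta)}\int(x-m)\cdot y\,d\pi(x,y)<\infty .
\]
Since $S$ is invertible, $W_2^2(S_\sharp\sigma,\eta)$ is the infimum of $\int\|S(x)-y\|^2d\pi$ over $\pi\in\Gamma(\sigma,\eta)$. Expanding the square gives
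\begin{equation}\label{eq:square}
W_2^2(S_\sharp\sigma,\eta)=a^2s_\sigma^2-2a\,c(\eta)+s_\eta^2+\|b-E(\eta)\|^2 .
\end{equation}
If $c(\eta)>0$, the unique minimizer is therefore
\begin{equation}\label{eq:minimizer}
S_\eta(x)=\frac{c(\eta)}{s_\sigma^2}\,(x-m)+E(\eta).
\end{equation}

We check that $c(\mu)>0$. As $\mu$ is not a point mass, some Borel set $H$ has $w:=\int_H(y-E(\mu))\,d\mu(y)\ne0$. Let $K=\{x:(x-m)\cdot w>0\}$. The nonnegative function
\[
1+\big(\one_K(x)-\sigma(K)\big)\big(\one_H(y)-\mu(H)\big)
\]
integrates to $1$ in each variable, so it is the density of a coupling with respect to $\sigma\otimes\mu$. This coupling gives $c(\mu)\ge\int_K(x-m)\cdot w\,d\sigma(x)$. The integral is positive, because $(x-m)\cdot w$ has mean zero and $\sigma$ gives no mass to hyperplanes.

The measures $\mu$ and $\nu_P$ have the same mean and second moment. Take $S=\id$ in \eqref{eq:square} for each of them, subtract, and use \eqref{eq:key} and $d_P\le W_2$:
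\[
2\big(c(\nu_P)-c(\mu)\big)=W_2^2(\sigma,\mu)-d_P^2(\sigma,\mu)\ge0 .
\]
In particular $c(\nu_P)>0$, and \eqref{eq:minimizer} yields
\begin{equation}\label{eq:difference}
S_{\nu_P}(x)-S_\mu(x)=\frac{W_2^2(\sigma,\mu)-d_P^2(\sigma,\mu)}{2s_\sigma^2}\,(x-m).
\end{equation}
Take $L^2(\sigma)$-norms to obtain the first formula, and average with \eqref{eq:haar} to obtain the second.
\end{proof}

\begin{remark}
Expansion \eqref{eq:square} is standard; it expresses the cone structure of Wasserstein space \cite{TY}. If $\mu$ is a point mass, then $c(\mu)=0$, and \eqref{eq:square} has no minimizer with $a>0$. Otherwise, $(S_\mu)_\sharp\sigma$ and $(S_{\nu_P})_\sharp\sigma$ both have mean $E(\mu)$, and by Lemma~\ref{lem:frame} their $W_2$-distance is $\|S_\mu-S_{\nu_P}\|_\sigma$.
\end{remark}

The other registration results cited in \cite[Theorem 1.2]{LM} can be read from the same expansion.

\begin{corollary}[Translations and sliced registration]
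For both $\eta=\mu$ and $\eta=\nu_P$, the unique translation minimizing $W_2(S_\sharp\sigma,\eta)$ is $x\mapsto x+E(\mu)-E(\sigma)$. If $\mu$ is not a point mass, the unique minimizer of $SW_2(S_\sharp\sigma,\mu)$ in $\affset$ is $\overline S=\EE S_{\nu_{\bP}}$, and
\[
\|S_{\nu_P}-\overline S\|_\sigma=\frac{|nSW_2^2(\sigma,\mu)-d_P^2(\sigma,\mu)|}{2s_\sigma}.
\]
\end{corollary}

\begin{proof}
For translations, set $a=1$ in \eqref{eq:square}. Next, \eqref{eq:haar} and \eqref{eq:key} give $nSW_2^2(S_\sharp\sigma,\mu)=\EE W_2^2(S_\sharp\sigma,\nu_{\bP})$. This is the right side of \eqref{eq:square} for $\eta=\mu$, with $\EE c(\nu_{\bP})>0$ in place of $c(\mu)$. Its minimizer is $\overline S$ by \eqref{eq:minimizer}. Finally, subtract from \eqref{eq:difference} its average and take norms.
\end{proof}

These are \cite[Proposition 5.1 and Corollary 5.6]{LM}; the last formula is printed there without the absolute value and the factor $2$.

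\section{Conclusion}\label{sec:conclusion}

The only optimality statement behind the two theorems is that increasing couplings are optimal on the line. Applied in each coordinate, it makes the slice-matching map a near-best compatible approximation of any transport map. Each recovery estimate then amounts to choosing a competitor: a shift and scaling, the transport map itself, or a rotated copy of it. The registration formula follows because matching the slices changes only one coefficient of the quadratic \eqref{eq:square}.

\appendix

\section{Examples for Section~\ref{sec:recovery}}\label{app:examples}

\begin{example}[The Lipschitz hypothesis cannot be dropped]\label{ex:jump}
Let $\sigma$ be the standard Gaussian measure on $\R^2$, let $T(x)=x+\sgn(x_1)e_1\in\comp(I)$, and let $\mu=T_\sharp\sigma$. Let $Q$ be the rotation by $t\in(0,\pi/2)$, with first column $q$, and let $\rho$ be the reflection in the line $\R q$. This reflection preserves $\sigma$, $x\cdot q$ and $T_Q(x)\cdot q$. Thus $h=(T-T_Q)\cdot q$ satisfies
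\[
h(x)-h(\rho x)=\big(\sgn(x\cdot e_1)-\sgn(x\cdot\rho e_1)\big)\cos t .
\]
The angle between $e_1$ and $\rho e_1$ is $2t$, so the signs differ with probability $2t/\pi$. Therefore
\[
\|T-T_Q\|_\sigma\ge\tfrac12\|h-h\circ\rho\|_\sigma=\sqrt{2t/\pi}\,\cos t .
\]
Since $\|I-Q\|_F\le\sqrt2\,t$, no bound of the form $C\|I-Q\|_F$ holds as $t\to0$.
\end{example}

\begin{example}[The corrections in Remark~\ref{rem:constant}]\label{ex:gauss}
Let $\sigma=N(0,\lambda^2I)$ on $\R^2$, $T=\operatorname{diag}(1,2)$ and $\mu=T_\sharp\sigma$. The map $T_{\sigma^\theta}^{\mu^\theta}$ is multiplication by $\|T\theta\|$, so $L=2$ works for every $\theta$ and every $\lambda>0$. Take $P=I$ and let $Q$ be the rotation by $\pi/6$. Then
\[
T_P=T,\qquad T_Q=\tfrac12\,Q\operatorname{diag}(\sqrt7,\sqrt{13})\,Q^t .
\]
The norm $\|T_P-T_Q\|_\sigma$ is a positive multiple of $\lambda$, while both second moments are multiples of $\lambda^2$. Letting $\lambda\to0$ shows that the square root is needed.

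The symmetric matrices $T_P$ and $T_Q$ do not commute, so $T_QT_P^{-1}$ is not symmetric and is not a gradient. By Brenier's theorem \cite{Brenier}, an optimal coupling of measures with finite second moments, the first of them absolutely continuous, is induced by the gradient of a convex function. Hence $(T_P,T_Q)_\sharp\sigma$ is not optimal, and $W_2(\nu_P,\nu_Q)<\|T_P-T_Q\|_\sigma$.
\end{example}

\end{document}
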